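# The Privacy Cost of Client-Adaptive Noise in Federated Learning: Norm-Dependent Variance and Moving-Average Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Fofonjka et al. (2025) train a retriever by federated learning and let each client scale its privacy noise to its current update and to a moving average of its past update norms. The noise level then depends on private data. We bound, from both sides, how much local differential privacy (DP) this adaptivity must cost, whatever noise distribution is used.

(i) For unbiased randomizers on the unit ball of $\mathbb R^d$ with second moment at most $V(\|x\|^2+p)$, $0<p\le1$, we determine the smallest $V$ up to universal constants. One formula covers pure, approximate and Gaussian DP, and every other symmetric trade-off function.

(ii) Reporting clipped updates without bias, with noise that follows a moving average of rate $\beta$, costs $2\log\frac1{1-\beta}$ nats of pure DP per round. This rate is exact as the horizon, and then the noise multiplier, tend to infinity.

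(iii) For averaging $m$ vectors of mean squared norm at most one, we determine the minimax error of all fully interactive local protocols, up to constants and an additive $1/m$. This gives a lower bound on the stationarity gap that holds for any number of training rounds.

## 1 Introduction

Locally private federated learning (FL) usually calibrates noise to a common bound on the client updates. This is wasteful when most updates are far below the bound.

To fine-tune their adapter and classifier head, Fofonjka et al. (2025) use a more flexible scheme. An update $x$ receives Gaussian noise with variance $\sigma_0^2+\sigma_1^2\|x\|^2$ per coordinate. In the adaptive version, each client also ties $\sigma_0$ and its clipping threshold to a moving average of its own update norms. The authors state convergence bounds with a vanishing stationarity gap, but do not quantify privacy.

The variance itself reveals information. With $r=\sigma_1^2/\sigma_0^2$, the Kullback–Leibler divergence from the output at a unit vector to the output at zero is at least $\frac d2(r-\log(1+r))$. For their square adapter, $d$ is in the millions.

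**Motivation.** This calculation only concerns Gaussian noise. Convergence arguments use the first two moments of a message, so another distribution with comparable moments might serve equally well and reveal much less. We therefore ask:

> *How much local privacy must a client give up for its noise to shrink with its own updates, and how accurate can training be under a given budget?*

**Contributions.**

- **One round.** We find the trade-off between noise floor, relative noise and privacy for unbiased randomizers, up to universal constants in the second moment (Theorem 1). Under pure DP, a floor of $p$ costs an additive $\log(1/p)$, with no dimension factor.
- **Many rounds.** For large noise multipliers and long horizons, the privacy cost per round of a moving-average threshold is the rate at which its square decays (Theorem 2). If the noise bound must hold after every history, the pure-DP cost is quadratic in the horizon, and we find its leading constant.
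- **All protocols.** For averaging under a second-moment bound, our randomizer with one public threshold is minimax optimal, up to constants and an additive $1/m$ (Theorem 3). Under Gaussian DP with a budget of order $\log(m/d)$, it is polynomially better than adding Gaussian noise to clipped vectors and averaging (Corollary 4). Corollary 5 gives the consequences for training.

## 2 Related Work

### 2.1 Adaptive Clipping and Data-Dependent Noise

Andrew et al. (2021) privately track one threshold shared by all clients. Clipping introduces bias for both fixed and quantile thresholds (Koloskova et al. 2023; Shulgin and Richtárik 2024). The descent lemma of Fofonjka et al. omits this bias by applying a scalar inequality to a vector expectation, and we do not use their convergence theorems.

Hendrikx et al. (2024) analyze Gaussian noise with affine variance when neighboring inputs have comparable norms. That assumption is unavailable in the local model.

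### 2.2 Local Randomizers

Bhowmick et al. (2018) privatize direction and magnitude separately, and include a relative-error mechanism for magnitudes. Asi et al. (2022) prove optimality on the sphere and introduce a Gaussian version, PrivUnitG. Our basic pure-DP randomizer is a joint version of these constructions. The public scale in our multi-round mechanism resembles the zooming quantizers of Brockett and Liberzon (2000).

### 2.3 Lower Bounds

Duchi et al. (2018) obtain the rate $(m\varepsilon^2)^{-1/2}$ for scalar means with a second moment and $\varepsilon\le1$. Duchi and Rogers (2019) treat bounded and Gaussian data for all $\varepsilon$ with full interaction. Asoodeh and Zhang (2024) and Pensia et al. (2023) study contraction and binary testing at all pure privacy levels.

Our method is closest to Barnes et al. (2020), who combine Fisher information bounds with the van Trees inequality. For $\varepsilon\ge1$, their finite-variance and sub-Gaussian bounds give $O(pe^\varepsilon)$ and $O(\varepsilon)$ on our hard model. Lemma 7 gives $O(p\log(1+pe^\varepsilon))$ and extends to every symmetric trade-off function. To our knowledge, the matching bounds below are new.

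## 3 Methodology

Sec. 3.1 fixes the privacy model. Secs. 3.2 and 3.3 describe our two mechanisms. Logarithms are natural.

### 3.1 Local Differential Privacy

Let $P_\varepsilon$ and $Q_\varepsilon$ be Bernoulli laws with means $e^\varepsilon/(1+e^\varepsilon)$ and $1/(1+e^\varepsilon)$. Let $\lambda$ be a law on $[0,\infty]$ that is not concentrated at zero. Draw $\varepsilon\sim\lambda$, and then a bit from $P_\varepsilon$ or $Q_\varepsilon$. Call the two joint laws $P_\lambda$ and $Q_\lambda$.

Two distributions are **$\lambda$-close** if they are the images of $P_\lambda,Q_\lambda$ under one Markov kernel. A randomizer is **$\lambda$-private** if its output laws at any two inputs are $\lambda$-close. By Blackwell's theorem (Kairouz et al. 2015; Dong et al. 2022), this includes the following notions.

| Notion | $\lambda$ |
|---|---|
| pure $\varepsilon$-DP | point mass at $\varepsilon$ |
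| $(\varepsilon,\delta)$-DP | mass $1-\delta$ at $\varepsilon$ and $\delta$ at $\infty$ |
| $\mu$-Gaussian DP | law of $\lvert\mathcal N(\mu^2/2,\mu^2)\rvert$ |

For any symmetric trade-off function, take $\lambda$ to be the law of the absolute log-likelihood ratio of a pair realizing it.

A **protocol** has finitely many steps. At each step, the public transcript determines a client, who publishes a message based on that transcript, its own input and its own randomness. Public randomness is allowed, and clients may speak repeatedly. The protocol is $\lambda$-private if replacing any one client's input gives $\lambda$-close transcripts.

Our bounds are expressed through
$$\psi_\varepsilon=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad w_\varepsilon(p)=\min\{d,\log(1+p\psi_\varepsilon)\},\qquad I(p)=\mathbb E_{\varepsilon\sim\lambda}\,w_\varepsilon(p),$$
where $w_\infty=d$. On $(0,1]$, the function $I$ is positive, continuous, nondecreasing and at most $d$.

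### 3.2 A Randomizer with Norm-Dependent Noise

Fix $0<\varepsilon<\infty$, $\tau\ge0$, $\rho\in(0,1)$ and an integer $K\ge2$. Let $\varphi$ and $G$ be the standard normal density and upper tail. Set
$$A=(e^\varepsilon-1)G(\tau),\qquad h=\varphi(\tau)/G(\tau),$$
and use the radii $r_0=0$ and $r_k=\rho^{k-1}$ for $1\le k<K$.

Given $\|x\|\le1$, let $u=x/\|x\|$, or any unit vector if $x=0$.

1. Find the smallest positive radius $r_{j'}\ge\|x\|$. Set $j=j'$ with probability $\|x\|/r_{j'}$, and $j=0$ otherwise.
2. Draw $(k,Z)\in\{0,\dots,K-1\}\times\mathbb R^d$ with density
$$\frac{1+(e^\varepsilon-1)\mathbf 1\{k=j,\ \langle z,u\rangle\ge\tau\}}{K+A}\prod_{l=1}^d\varphi(z_l).$$
3. Output $Y=(K+A)r_kZ/(Ah)$.

The numerator in Step 2 lies in $[1,e^\varepsilon]$, and the normalizer does not depend on $x$. The mechanism is therefore $\varepsilon$-DP. Lemma 6 chooses its parameters from $(\varepsilon,p)$, and we call the result $M_{\varepsilon,p}$.

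### 3.3 Moving-Average Clipping with a Public Scale

Fix $\beta\in(0,1)$ and $\gamma\in(0,1]$. A client has updates $x_0,\dots,x_T$ in the unit ball, which may depend on earlier messages. With initial threshold $C_0=1$, the rule of Fofonjka et al. is
$$u_t=\min\{1,C_t/\|x_t\|\}\,x_t,\qquad C_{t+1}=(1-\beta)C_t+\beta\gamma\|x_t\|.$$
Put $a=2\log\frac1{1-\beta}$. Then $e^{-a}C_t^2\le C_{t+1}^2\le1$.

We calibrate the noise to a public level $S_t$, which decays steadily and sometimes jumps. Rare unnecessary jumps conceal the necessary ones.

Fix $\eta\in(0,1/2]$ and $H=(1+2/\eta)^{1/\eta}$. Define a law $\pi$ by $\pi_j=H^{-(1+\eta)j}$ for $j\ge1$, with the remaining mass at zero. Start from $S_0=1$ and do the following in round $t$.

1. If $S_t\ge C_t^2$, draw $J_t\sim\pi$ and set $v_t=u_t$.
2. If $S_t<C_t^2$, let $j_t$ be the least integer with $H^{j_t}S_t\ge C_t^2$. With probability $\eta$, set $J_t=j_t$ and $v_t=u_t/\eta$. Otherwise draw $J_t\sim\pi$ and set $v_t=0$.
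3. Put $S_t^+=H^{J_t}S_t$ and $D_t=\sqrt{S_t^+}/\eta$. Publish $J_t$ and $Y_t=D_tM_{\eta,1}(v_t/D_t)$.
4. Set $S_{t+1}=e^{-a-\eta}S_t^+$.

## 4 Privacy Analysis

Sec. 4.1 states the accuracy requirements, and Sec. 4.2 gives the results. The proofs are in the appendices.

### 4.1 Assumptions

**Assumption 1 (Affine second moment).** For all $\|x\|\le1$, the output satisfies $\mathbb EY=x$ and $\mathbb E\|Y\|^2\le V(\|x\|^2+p)$.

Let $V^\star(p)$ be the infimum of $V$ over $\lambda$-private randomizers. The Gaussian noise model of Fofonjka et al., with threshold one, has $V=1+d\sigma_1^2$ and $Vp=d\sigma_0^2$.

**Assumption 2 (Tracking).** For all inputs and all $t\le T$,
$$\mathbb E[Y_t\mid\text{earlier messages}]=u_t,\qquad \mathbb E\|Y_t\|^2\le V\,\mathbb E\max\{C_t^2,C_{t+1}^2\}.$$

We call such an online mechanism a *$V$-tracker*. It is *conditional* if the second inequality also holds given the earlier messages. Privacy refers to its whole transcript. The adaptive Gaussian rule of Fofonjka et al., with noise multiplier $z$, is a conditional tracker with $V=1+2dz^2$.

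**Assumption 3 (Average energy).** The $m$ clients hold vectors with $\|x_i\|\le B$, where $B\ge1$, and $\frac1m\sum_i\|x_i\|^2\le1$.

Let $\mathcal R(B)$ be the minimax value of $\mathbb E\|\hat x-\frac1m\sum_ix_i\|^2$ under Assumption 3. The infimum is over protocols that are $\lambda$-private for all inputs of norm at most $B$.

### 4.2 Main Results

**Theorem 1 (Cost of norm-dependent noise).** *For every $\lambda$, $d\ge1$ and $p\in(0,1]$,*
$$\frac{d}{8I(p)}\le V^\star(p)\le\frac{64d}{I(p)}.$$
*Under pure $\varepsilon$-DP, put $R=\varepsilon-\log(1/p)$. If $p\to0$, $R\to\infty$ and $R=o(d)$, then*
$$V^\star(p)=(1+o(1))\frac d{2R}.$$

**Discussion.** In the last regime, the required budget is
$$\varepsilon=\log(1/p)+(1+o(1))\frac d{2V}.$$
The first term pays for lowering the noise floor, and only the remainder conveys the direction. The Gaussian rule instead has expected privacy loss of order at least $d/p$ when $V\ge2$ and $p$ is small.

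**Theorem 2 (Cost of a moving average).**

1. *Every $(\varepsilon,\delta)$-DP $V$-tracker with $\delta\le1/(8V)$ has*
$$\varepsilon\ge aT-\log(32V^2/\gamma^2).$$
2. *The mechanism of Sec. 3.3 is a $V$-tracker with $V=768Hd/\eta^4$. It is pure $\varepsilon$-DP with*
$$\varepsilon=\big((1+\eta)a+5\eta\big)T+2\log H.$$
3. *For $V\ge128d$, the infimum $\varepsilon^\star$ of the pure-DP budgets of conditional $V$-trackers satisfies*
$$-(T+1)\log(16V^2/\gamma^2)\le\varepsilon^\star-\tfrac a2T(T+1)\le2(T+1).$$

**Discussion.** With a fixed threshold, more noise makes the privacy cost per round arbitrarily small. With a moving average, no fixed noise multiplier brings the long-run cost below $a$. Part 2 approaches $a$ with a multiplier $\sqrt{V/d}$ that depends on neither $d$ nor $T$.

We now allow any protocol and any estimator. Define
$$p_\star=\sup\{p\in(0,1]:mpI(p)\le d\},\qquad \Psi(B)=\min\Big\{p_\star,\frac{d}{mI(B^{-2})}\Big\}.$$
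Both quantities are at least $1/m$. Also $\Psi(B)=p_\star$ whenever $B^2\ge1/p_\star$, and in particular when $B\ge\sqrt m$.

**Theorem 3 (Optimal aggregation).** *For every $\lambda,m,d$ and $B\ge1$,*
$$\frac{\sqrt{\Psi(B)}}{12}-\frac2{\sqrt m}\le\sqrt{\mathcal R(B)}\le12\sqrt{\Psi(B)}.$$
*Hence $\mathcal R(B)+1/m=\Theta(\Psi(B))$ with universal constants. The upper bound uses one message per client and no interaction.*

**Corollary 4 (Explicit rates).** *Let $B\ge\sqrt m$ and $N=m/d$. Under pure $\varepsilon$-DP,*
$$\mathcal R(B)+\frac1m=\Theta\left(\min\left\{1,\ \frac1m+\frac1{N\log(1+\sqrt{\psi_\varepsilon/N})}\right\}\right).$$
*Under $\mu$-Gaussian DP with $\mu^2=2s\log N$, fixed $s>0$ and $N\to\infty$,*
$$\mathcal R(B)+\frac1m=N^{-\kappa(s)+o(1)},\qquad
\kappa(s)=\begin{cases}\frac12+s,&s\le\frac14,\\ 2\sqrt s-s,&\frac14\le s\le1,\\ 1,&s\ge1.\end{cases}$$
*In the same Gaussian regime, clipping at a fixed common threshold, adding isotropic Gaussian noise and averaging has worst-case error at least $N^{-1/2-o(1)}$.*

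**Discussion.** Client-adaptive noise aims for error of order $d/m$, as if every update had typical size. For large $m/d$ under pure DP, Corollary 4 shows that this needs, and is achieved by, $\varepsilon=\log(m/d)\pm O(1)$. The curve $\kappa$ is the sparse-mixture detection boundary of Ingster (1997) and Donoho and Jin (2004). It appears because the hard instances have a small fraction of clients with large updates.

**Corollary 5 (Training).** *Let $F=\frac1m\sum_iF_i$ have infimum $F^\star$.*

1. *Let $L,\zeta>0$ and $B\ge2\zeta$. Consider convex $L$-smooth losses with*
$$\|\nabla F_i\|\le B,\qquad \tfrac1m\textstyle\sum_i\|\nabla F_i-\nabla F\|^2\le\zeta^2,\qquad F(0)-F^\star\le\zeta^2/(2L).$$
*Every protocol that is $\lambda$-private for replacement of a client's loss has worst-case*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\zeta^2\,\mathcal R(B/\zeta-1).$$
2. *Let $F$ be $L$-smooth and bounded below. Suppose the clients have independent unbiased stochastic gradients with $\|g_i\|\le B$ and $\frac1m\sum_i\mathbb E\|g_i\|^2\le\sigma^2+\Gamma\|\nabla F\|^2$, where $0<\sigma\le B$. There is an SGD scheme with pure local budget $\log(B^2/\sigma^2)+2$ per round such that, for step size $\alpha\le[L(1+64d\Gamma/m)]^{-1}$,*
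$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2(F(\theta_0)-F^\star)}{\alpha(T+1)}+\frac{128L\alpha d\sigma^2}{m}.$$

**Discussion.** The instances in Part 1 satisfy the smoothness, variance, diversity and boundedness assumptions of Fofonjka et al. Taking $\hat\theta$ to be a random iterate covers their stationarity criterion, for any number of rounds. Those four assumptions also imply the moment bound in Part 2. There the worst-case bound $B$ enters only through a logarithm in the per-round budget.

## 5 Conclusion

Client-adaptive noise can be made locally private, and its cost can be computed. Under pure DP, a lower noise floor costs its logarithm. A moving average, which keeps lowering the floor, costs its decay rate in every round.

Three questions remain open. We have not determined the optimal variance when $V^\star$ is close to one, or the exact tracking rate at a fixed noise multiplier. Also, the two parts of Corollary 5 use total and per-round budgets respectively, so they do not determine the minimax rate for general non-convex training.

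## Appendix A: Lemmas and the One-Round Bound

**Lemma 6 (Second moment).** *For $0<\varepsilon<\infty$ and $p\in(0,1]$, the parameters in Sec. 3.2 can be chosen so that $\mathbb EY=x$ and*
$$\mathbb E\|Y\|^2\le\frac{64d}{w_\varepsilon(p)}(\|x\|^2+p).$$

*Proof.* The rounding step gives $\mathbb E[r_j]u=x$ and
$$\mathbb Er_j^2=r_{j'}\|x\|\le\|x\|^2/\rho+\rho^{2(K-2)}.$$
A standard normal variable conditioned to exceed $\tau$ has mean $h\ge\tau$ and second moment $1+\tau h$. Hence $\mathbb E[Y\mid j]=r_ju$, and
$$\mathbb E[\|Y\|^2\mid j]=\frac{K+A}{A^2h^2}\Big(d\sum_kr_k^2+Ar_j^2(d+\tau h)\Big).$$
It follows that
$$\mathbb E\|Y\|^2\le\Big(1+\frac KA\Big)\Big(1+\frac d{h^2}\Big)\Big(\frac{\|x\|^2}\rho+\rho^{2(K-2)}+\frac1{(1-\rho^2)A}\Big).\tag{1}$$
From $G(\tau)=\varphi(\tau)/h$ and $\log y\le y/e$, we also have
$$\log\frac1{G(\tau)}\le\frac{h^2}2+\frac12\log(2\pi h^2)\le1.66h^2.\tag{2}$$

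Take $\rho=1/2$ and $K=\lceil A\rceil+2$. Since $4^{-A}\le1/(3A)$, inequality (1) gives
$$\mathbb E\|Y\|^2\le2(2+3/A)(1+d/h^2)(\|x\|^2+1/A).\tag{3}$$
Write $\psi=\psi_\varepsilon$ and $w=w_\varepsilon(p)$, and note that $\psi\le e^\varepsilon-1$.

*Case $p\psi\ge2$.* Choose $G(\tau)=1/(p(e^\varepsilon-1))\le1/2$, so that $A=1/p\ge1$. Since $1+y\le y^{1.6}$ for $y\ge2$, inequality (2) gives $w\le\log(1+1/G(\tau))\le3h^2$. Thus $1+d/h^2\le4d/w$, and (3) is at most $40d(\|x\|^2+p)/w$.

*Case $p\psi<2$.* Choose $\tau=0$, so that $h^2=2/\pi$. With $b=1/(e^\varepsilon-1)$, we have $1/A=2b$ and $1/\psi=b+b^2$. Using $\|x\|\le1$,
$$(2+6b)(\|x\|^2+2b)\le2\|x\|^2+\frac{12}\psi\le\frac{12(\|x\|^2+p)}{p\psi}.$$
The claim follows from $w\le p\psi$ and $24(1+\pi/2)<64$. ∎

The lower bounds use the following model. Fix $q\in(0,1]$, $c\in[0,0.4]$ and $\omega\in[-c,c]^d$. Let $U\in\{\pm1\}^d$ have independent coordinates and mean $\omega$. Independently, let $W=U$ with probability $q$, and $W=0$ otherwise. The score with respect to $\omega$ has coordinates
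$$\xi_l(W)=\mathbf 1\{W\ne0\}\frac{W_l-\omega_l}{1-\omega_l^2}.$$

**Lemma 7 (Information from rare updates).** *If $Y$ is the output of a $\lambda$-private channel applied to $W$, then*
$$\mathbb E\big\|\mathbb E[\xi(W)\mid Y]\big\|^2\le\frac{2(1+1/d)}{(1-c^2)^2}\,qI(q).$$

*Proof.* Let $f_0$ and $f_u$, $u\in\{\pm1\}^d$, be the output densities with respect to a common measure. Put $g_u=(1-q)f_0+qf_u$. Then $Y$ has density $g=\mathbb E_Ug_U$. Since $\mathbb E(U-\omega)=0$,
$$v(y):=\mathbb E[\mathbf 1\{W\ne0\}(W-\omega)\mid Y=y]=\frac{\mathbb E_U[(U-\omega)g_U(y)]}{g(y)},$$
with $v=0$ where $g=0$. It suffices to prove $\frac12\int g\|v\|^2\le(1+1/d)qI(q)$.

Define the bounded function $\ell(u,y)=\langle v(y),u-\omega\rangle-\|v(y)\|^2/2$. For each $y$,
$$\mathbb E_U[\ell g_U]=\tfrac12g\|v\|^2,\qquad \mathbb E_Ue^{\ell}\le1,\qquad \ell\le\tfrac12\|u-\omega\|^2\le d.$$
The middle inequality is Hoeffding's lemma.

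Let $\Phi(r)=\sup_{\ell\le d}(\ell r-e^\ell+1)$. This function is convex, vanishes at one, and has slope $d$ at infinity. Write $D_\Phi$ for its $f$-divergence. The three relations above give
$$\frac12\int g\|v\|^2\le\mathbb E_U\int\big[\ell g_U-(e^\ell-1)f_0\big]\le\mathbb E_UD_\Phi(g_U\|f_0).$$
By $\lambda$-closeness and data processing, for every $u$,
$$D_\Phi(g_u\|f_0)\le\mathbb E_{\varepsilon\sim\lambda}D_\varepsilon,\qquad D_\varepsilon:=D_\Phi\big((1-q)Q_\varepsilon+qP_\varepsilon\,\|\,Q_\varepsilon\big).$$

We bound $D_\varepsilon$ in two ways. First, $\Phi(r)\le r\log r-r+1$. For finite $\varepsilon$, put $r=1-q+q\,dP_\varepsilon/dQ_\varepsilon$. Jensen's inequality and $\chi^2(P_\varepsilon\|Q_\varepsilon)=\psi_\varepsilon$ give
$$D_\varepsilon\le q\,\mathbb E_{P_\varepsilon}\log r+(1-q)\mathbb E_{Q_\varepsilon}\log r\le q\log(1+q\psi_\varepsilon).$$

Second, $\Phi(r)\le1-r$ for $r\le1$ by the same pointwise bound. For $r\ge1$, the inequality $e^\ell-1\ge\ell$ gives $\Phi(r)\le d(r-1)$. The two laws in $D_\varepsilon$ have total variation distance at most $q$. Hence $D_\varepsilon\le(d+1)q$, including when $\varepsilon=\infty$.

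Together these give $D_\varepsilon\le(1+1/d)q\,w_\varepsilon(q)$. Averaging over $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 1.** *Upper bound.* Draw $\varepsilon\sim\lambda$ and output
$$\frac{w_\varepsilon(p)}{I(p)}M_{\varepsilon,p}(x),$$
where $M_{0,p}=0$ and $M_{\infty,p}(x)=x$. This is unbiased. By Lemma 6, its second moment is at most $64d(\|x\|^2+p)/I(p)$.

To check privacy, let $P,Q$ be the output laws at two inputs, given $0<\varepsilon<\infty$. Map bit 1 to the law $(e^\varepsilon P-Q)/(e^\varepsilon-1)$ and bit 0 to $(e^\varepsilon Q-P)/(e^\varepsilon-1)$. This kernel sends $(P_\varepsilon,Q_\varepsilon)$ to $(P,Q)$. The cases $\varepsilon=0,\infty$ are immediate. The mixture is therefore $\lambda$-private.

*Lower bound.* Apply any randomizer satisfying Assumption 1 to $W/\sqrt d$, with $\omega=0$. Then $\xi(W)=W$, $\mathbb E\langle Y,W\rangle=q\sqrt d$ and $\mathbb E\|Y\|^2\le V(q+p)$. Cauchy–Schwarz and Lemma 7 yield
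$$q^2d\le V(q+p)\cdot2(1+1/d)qI(q).\tag{4}$$
Taking $q=p$ gives $V\ge d/(8I(p))$.

*Sharp constant.* Fix $\eta\in(0,1)$. In (4), take $q=p/\eta$, which is eventually at most one. Since $I(q)\le\log(1+e^R/\eta)=(1+o(1))R$, we get
$$V^\star(p)\ge\frac{1-o(1)}{1+\eta}\cdot\frac d{2R}.$$

Conversely, use (1) with $\rho=1-\eta$, $A=1/(\eta p)$ and $K=\lceil1/p\rceil+2$. This requires $G(\tau)=(1+o(1))e^{-R}/\eta$, which is eventually below $1/2$. The first inequality in (2) gives $h^2\ge(2-o(1))R$. Moreover,
$$K/A=\eta+o(1),\qquad \rho^{2(K-2)}\le e^{-2\eta/p}=o(p),\qquad \frac1{(1-\rho^2)A}\le p.$$
As $R=o(d)$, this gives $V^\star(p)\le\frac{1+\eta+o(1)}{1-\eta}\cdot\frac d{2R}$. Let $\eta\to0$. ∎

## Appendix B: Adaptive DP Analysis

**Proof of Theorem 2.** *Lower bounds.* Compare the input sequences $x_t\equiv e_1$ and $x_t\equiv0$. Let $E_t=\{\langle Y_t,e_1\rangle\ge\gamma/2\}$. In both cases $C_t$ is nonincreasing.

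For the first sequence, $C_t\ge\gamma$ and $u_t=C_te_1$. Therefore
$$C_t/2\le\mathbb E[\langle Y_t,e_1\rangle\mathbf 1_{E_t}]\le C_t\sqrt{V\Pr(E_t)},$$
so $\Pr(E_t)\ge1/(4V)$. For the second sequence, $C_t^2=e^{-at}$, and Markov's inequality gives $\Pr(E_t)\le4Ve^{-at}/\gamma^2$.

Applying $(\varepsilon,\delta)$-DP to $E_T$ proves Part 1. For a conditional tracker, both probability bounds hold given the past. Multiplying them and applying pure DP to $\bigcap_{t=0}^TE_t$ proves the lower bound in Part 3.

*Upper bound in Part 3.* In round $t$, publish $M_{\varepsilon_t,p_t}(u_t)$ with $p_t=e^{-at}\le C_t^2$ and $\varepsilon_t=at+2$. Then $p_t\psi_{\varepsilon_t}\ge e^2-2$, so $w_{\varepsilon_t}(p_t)\ge1$. Lemma 6 bounds the conditional second moment by $128dC_t^2$. Basic composition gives the stated budget.

*Accuracy in Part 2.* In every branch, $\|v_t\|\le D_t$. Given the past, $v_t$ has mean $u_t$, and hence so does $Y_t$. Since $\psi_\eta\ge\eta^2$, we have $w_\eta(1)\ge\eta^2/2$. Lemma 6 then gives
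$$\mathbb E\|Y_t\|^2\le256d\,\mathbb ES_t^+/\eta^4.$$

The choice of $H$ gives $\sum_{j\ge1}\pi_jH^j=\eta/2$. By minimality of $j_t$, we have $H^{j_t}S_t<HC_t^2$. Hence
$$\mathbb ES_t^+\le(1+\eta/2)\mathbb ES_t+\eta H\,\mathbb EC_t^2.$$
We claim that $\mathbb ES_t^+\le3H\,\mathbb EC_t^2$. This holds at $t=0$. If it holds at $t-1$, then $e^{-a}C_{t-1}^2\le C_t^2$ gives
$$\mathbb ES_t^+\le(3e^{-\eta/2}+\eta)H\,\mathbb EC_t^2\le3H\,\mathbb EC_t^2.$$
This proves the stated value of $V$.

*Privacy in Part 2.* Fix a transcript and two input rules. The transcript determines every $S_t$ and $D_t$. Given the past and $J_t$, the law of $Y_t/D_t$ is a mixture of output laws of $M_{\eta,1}$. Its likelihood ratio is thus at most $e^\eta$.

Under the second input, $J_t=j$ has conditional probability at least $(1-\eta)\pi_j$. Under the first, it has probability at most $\pi_j$, unless $S_t<C_t^2$ and $j=j_t$. In that exceptional case, the probability is at most $1=\pi_jH^{(1+\eta)j}$.

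If exceptional rounds exist, let $t'$ be the last one. Then
$$e^{-(a+\eta)t'}H^{\sum_{t\le t'}J_t}=S_{t'}^+<HC_{t'}^2\le H.$$
So all exceptional factors together contribute at most $(1+\eta)((a+\eta)T+\log H)$ to the log-likelihood ratio. The other factors contribute at most
$$(T+1)\big(\eta-\log(1-\eta)\big)\le3\eta(T+1).$$
Since $\eta\le1/2$ and $\log H\ge3$, the total is at most $((1+\eta)a+5\eta)T+2\log H$. ∎

## Appendix C: Aggregation and Training

We use the van Trees inequality in the following form (Gill and Levit 1995; Barnes et al. 2020, Eq. (2)). Let $\omega$ have density $\prod_lc^{-1}\cos^2(\pi\omega_l/(2c))$ on $[-c,c]^d$. If a regular model has Fisher information with trace at most $J$, then every estimator satisfies
$$\mathbb E\|\hat\omega-\omega\|^2\ge\frac{d^2}{J+\pi^2d/c^2}.\tag{5}$$
The model below is regular because it is a finite mixture of fixed laws with positive polynomial weights.

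**Proof of Theorem 3.** *Upper bound.* Clip each vector to radius $D\ge1$ and divide by $D$. Apply the randomizer of Theorem 1 with $p=D^{-2}$, multiply by $D$, and average. The variance is at most $128d/(mI(D^{-2}))$. Since $(r-D)_+\le r^2/(4D)$, the bias has norm at most $1/(4D)$.

For $D=B$ there is no bias. If $p_\star<1$, then $mp_\star I(p_\star)=d$, and $D=p_\star^{-1/2}$ gives error at most $129p_\star$. If $p_\star=1$, the estimate zero has error at most one. Thus $\mathcal R(B)\le129\Psi(B)$.

*Lower bound.* Put $q=\max\{p_\star,B^{-2}\}$. Both $q$ and $d/(mI(q))$ are at least $\Psi(B)$. Draw $\omega$ from the prior in (5) with $c=0.4$. Given $\omega$, draw independent copies $W_i$ of $W$, and give client $i$ the vector
$$x_i=W_i/\sqrt{2qd}.$$
These vectors have norm at most $B$. Their mean is $\nu=\sqrt{q/(2d)}\,\omega$, and $\mathbb E\|x_i\|^2=1/2$.

Fix $\omega$ and let $\Pi$ be the transcript. Its score is $\sum_i\mathbb E[\xi(W_i)\mid\Pi]$. The likelihood of a transcript factors over the clients, so the $W_i$ remain independent given $\Pi$. For $i\ne j$, it follows that
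$$\mathbb E\big\langle\mathbb E[\xi(W_i)\mid\Pi],\mathbb E[\xi(W_j)\mid\Pi]\big\rangle=\mathbb E\langle\xi(W_i),\xi(W_j)\rangle=0.$$

The channel from $W_i$ to $\Pi$ is a mixture of $\lambda$-private channels, with weights independent of $W_i$. It is therefore $\lambda$-private. Lemma 7 bounds the trace of the Fisher information by $6mqI(q)$. By (5), every estimator $\hat\nu$ satisfies
$$\mathbb E\|\hat\nu-\nu\|^2\ge\frac q{2d}\cdot\frac{d^2}{6mqI(q)+62d}\ge\frac{\Psi(B)}{136}.\tag{6}$$

Now suppose the protocol's output $\hat x$ has worst-case error $\mathcal E$ under Assumption 3. Let $\mathcal G$ be the event that at most $2qm$ inputs are nonzero. On $\mathcal G$, Assumption 3 holds. Chebyshev's inequality gives $\Pr(\mathcal G^c)\le1/(qm)$.

Let $\hat\nu$ be the projection of $\hat x$ onto the ball of radius $0.4\sqrt{q/2}$, which contains $\nu$. With $\bar x=\frac1m\sum_ix_i$,
$$\|\hat\nu-\nu\|\le\|\hat x-\bar x\|\mathbf 1_{\mathcal G}+\|\bar x-\nu\|+0.8\sqrt{q/2}\,\mathbf 1_{\mathcal G^c}.$$
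The right side has $L^2$ norm at most $\sqrt{\mathcal E}+1.8/\sqrt{2m}$. Comparing with (6) proves the theorem. ∎

**Proof of Corollary 4.** *Pure DP.* Here $p_\star=\min\{1,\max\{1/m,p_1\}\}$, where $Np_1\log(1+p_1\psi_\varepsilon)=1$. Put $y=p_1\psi_\varepsilon$ and $b=\psi_\varepsilon/N$, so that $y\log(1+y)=b$.

The bounds $y/(1+y)\le\log(1+y)\le y$ give $\sqrt b\le y\le b+\sqrt b$. Hence $\log(1+y)$ is between one and two times $\log(1+\sqrt b)$. Substitute this into $p_1=1/(N\log(1+y))$.

*Gaussian DP.* Uniformly in $d$,
$$(\log2)\min\{1,p\psi_\varepsilon\}\le w_\varepsilon(p)\le(1+\varepsilon)\min\{1,p\psi_\varepsilon\}.$$
Also $\psi_\varepsilon\le e^\varepsilon$, and $\psi_\varepsilon\ge e^\varepsilon/3$ for $\varepsilon\ge1$. On $y\ge0$, the density of $y=\varepsilon/\log N$ is within a factor two of the $\mathcal N(s,2s/\log N)$ density.

For fixed $k>0$, Laplace's method therefore gives $I(N^{-k})=N^{g(k)+o(1)}$, where
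$$g(k)=\max_{y\ge0}\Big[\min\{0,y-k\}-\frac{(y-s)^2}{4s}\Big]=
\begin{cases}0,&k\le s,\\-(k-s)^2/(4s),&s\le k\le3s,\\2s-k,&k\ge3s.\end{cases}$$
At $p=N^{-k}$, the exponent of $NpI(p)$ is $1-k+g(k)$. This is strictly decreasing in $k$ and vanishes at $\kappa(s)$. Thus $p_\star=N^{-\kappa(s)+o(1)}$.

*Clipped Gaussian averaging.* At threshold $D$, privacy requires noise of standard deviation at least $2D/\mu$ per coordinate. The average then has variance at least $4D^2/(\mu^2N)$, which settles the case $D\ge N^{1/4}$.

If $D<N^{1/4}$, give $\lfloor m/(4\sqrt N)\rfloor$ clients the vector $2N^{1/4}e_1$ and the others zero. Assumption 3 holds, and for large $N$ the bias is at least $N^{-1/4}/8$. ∎

**Proof of Corollary 5.** *Part 1.* Let $h(\theta)=\max_{\|v\|\le\zeta}\{\langle v,\theta\rangle-\|v\|^2/(2L)\}$. This function is convex and $L$-smooth, and $\|\nabla h\|\le\zeta$. Given vectors satisfying Assumption 3 with bound $B/\zeta-1$, set
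$$F_i(\theta)=h(\theta)-\zeta\langle x_i,\theta\rangle.$$
The gradient and diversity bounds hold, and $F(0)-F^\star=\zeta^2\|\bar x\|^2/(2L)\le\zeta^2/(2L)$. The private estimate $\nabla h(\hat\theta)/\zeta$ of $\bar x$ has error exactly $\nabla F(\hat\theta)/\zeta$. The claim follows from the definition of $\mathcal R$.

*Part 2.* Let $p=\sigma^2/B^2$ and $\varepsilon=\log(1/p)+2$, so that $w_\varepsilon(p)\ge1$. Each client sends $B\,M_{\varepsilon,p}(g_i/B)$. The server averages the messages to get $\bar Y$ and sets $\theta_{t+1}=\theta_t-\alpha\bar Y$.

Given $\theta_t$, this average is unbiased, and Lemma 6 gives
$$\mathbb E\|\bar Y\|^2\le\|\nabla F\|^2+\frac{64d}m\big(2\sigma^2+\Gamma\|\nabla F\|^2\big).$$
Smoothness and the condition on $\alpha$ then give
$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\alpha2\mathbb E\|\nabla F(\theta_t)\|^2+\frac{64L\alpha^2d\sigma^2}m.$$
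Summing over $t$ completes the proof. ∎
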